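# Relaxing EFX to a Connected Graph Does Not Make It Tractable for Monotone Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocations that are *envy-free up to any good* (EFX) are expensive to find under general valuations, and one may hope that relaxing the criterion lowers the cost. Payan, Sengupta and Viswanathan proposed placing the agents on a graph $G$ and imposing EFX only between neighbors. Several of their existence theorems for these $G$-EFX allocations allow all monotone valuations, but their polynomial-time algorithms for goods need additivity.

We show that such algorithms cannot be extended to monotone valuations on any connected graph with $n\ge 2$ vertices. Fix such a graph and an integer $k\ge1$. With $m$ goods, a randomized algorithm needs $2^{\Theta(m)}$ exact value queries, even when all agents share one monotone submodular valuation. This remains true if envy need only vanish after removing any $k$ goods, and fewer than $nk$ goods may also be left unallocated. When the common valuation is given by a circuit, the same problem is PLS-complete, and it is PLS-hard already for monotone subadditive valuations.

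## 1 Introduction

Dividing indivisible goods fairly is a basic problem in multi-agent systems. Since envy cannot always be avoided, much of the literature concerns which relaxations of envy-freeness can be guaranteed, and how quickly they can be computed.

An allocation is *envy-free up to one good* (EF1) if any envy disappears on removing some good from the envied bundle. It is EFX if removing an arbitrary good suffices [8]. For monotone valuations, EF1 allocations can be found in polynomial time [14]. EFX allocations may not exist [3]. They do exist for identical valuations, but finding one can then take exponentially many value queries [16].

Three ways of weakening EFX are relevant here. One can remove any $k$ goods instead of any one, which gives EF$k$X [5]. One can leave a few goods unallocated [9]. Finally, Payan, Sengupta and Viswanathan [15] compare only those agents who are adjacent in a graph $G$. They show that $G$-EFX allocations exist for monotone valuations on stars, on the path $P_4$, and on generalizations of both. For stars and their generalizations, they give polynomial-time algorithms under additive valuations.

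For general valuations, they point to the lower bound in [16]. That bound concerns complete graphs, and its instances become easy under each of the three relaxations (Example 3.1). It therefore leaves open whether a star or a path admits an efficient algorithm. In cake cutting, restricting envy to a tree does lead to much faster protocols than those known for complete graphs [11].

### 1.1 Our Contributions

We show that all three relaxations together still leave an intractable problem. Call an allocation *$(G,k)$-acceptable* if it is EF$k$X along the edges of $G$ and leaves fewer than $nk$ goods unallocated. Throughout, $G$ is an arbitrary connected graph on $n\ge2$ vertices.

In Section 3, we turn a local search problem into a single monotone valuation. When all agents have this valuation, every $(G,k)$-acceptable allocation encodes a local optimum (Theorem 3.5). The valuation depends on $n$ and $k$, but not on the edges of $G$.

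In Section 4, we derive two lower bounds.

- For identical monotone submodular valuations, a randomized algorithm needs $2^{\Omega(m/(n^6k^2))}$ exact value queries, once $m/(n^6k^2)$ exceeds an absolute constant (Theorem 4.2). For fixed $G$ and $k$, this is optimal up to the constant in the exponent.
- For fixed $G$ and $k$ and a common valuation given by a circuit, the problem is PLS-complete. Hardness holds for monotone subadditive valuations (Theorem 4.3).

Both results carry over to chores with identical costs. The submodular valuations in the first result take values with exponentially long binary expansions, which is why the second is stated for subadditive valuations.

To our knowledge, these bounds are new for each relaxation separately: for $G$-EFX on any connected non-complete graph, for EF2X with two agents, and for EFX with two agents and one unallocated good.

## 2 Preliminaries and Notation

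The agents $N=\{1,\dots,n\}$, with $n\ge2$, are the vertices of a connected undirected graph $G=(N,E)$. There is a set $M$ of $m$ goods. All agents have the same valuation $v:2^M\to\mathbb R_{\ge0}$, which is monotone and satisfies $v(\varnothing)=0$. We write $S+g$ for $S\cup\{g\}$.

The valuation is *submodular* if $v(S+g)-v(S)\ge v(T+g)-v(T)$ whenever $S\subseteq T$ and $g\notin T$. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. A *value query* names a set $S$ and returns $v(S)$ exactly.

### 2.1 EFX on Graphs

An *allocation* $X=(X_1,\dots,X_n)$ consists of disjoint subsets of $M$. It is *complete* if they cover $M$. For an integer $k\ge1$, it is *$G$-EF$k$X* if, for every ordered pair $(i,j)$ of adjacent agents,
$$v(X_i)\ge v(X_j\setminus K)\qquad\text{for all }K\subseteq X_j\text{ with }|K|=k.$$
It is *$(G,k)$-acceptable* if, in addition, fewer than $nk$ goods are unallocated.

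A complete $G$-EFX allocation, as studied in [15], is $(G,k)$-acceptable for every $k$. Identical monotone valuations always admit a complete EFX allocation [16], so acceptable allocations exist in all our instances.

### 2.2 Local Search

Let $H=\{0,1\}^\ell$ with $\ell\ge2$. An *ascent instance* consists of a potential $\varphi:H\to\{2,3,\dots,\Phi\}$ and a successor map $\sigma:H\to H$. For each $x$, one of the following holds:

- $\sigma(x)=x$, in which case $x$ is a *sink*;
- $\sigma(x)$ differs from $x$ in one coordinate, and $\varphi(\sigma(x))>\varphi(x)$.

The task is to find a sink. An *oracle call* at $x$ returns $\varphi(x)$ and $\sigma(x)$.

The instance has *width* at most $d$ if, for every $y$, the potential takes at most $d$ distinct values on $\sigma^{-1}(y)\setminus\{y\}$. Every instance has width at most $\ell$. The numbers $\ell$, $d$ and $\Phi$ are known in advance.

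The main text gives proof sketches. Full proofs are in the appendices.

## 3 Encoding Local Search in EFX on Graphs

### 3.1 Why the Known Instances Become Easy

As a warm-up, we look at what the relaxations do to existing hard instances.

**Example 3.1.** In the two-agent instances of [16], a larger set is never worth less than a smaller one. Any split into sizes differing by at most one is therefore EF2X. After discarding at most one good, any split into equal sizes is EFX.

The usual extension to $n\ge3$ agents adds $n-2$ large goods, each worth more than all the original goods together. On a star, give one large good to the center and the others to distinct leaves. Give all original goods to one of the remaining leaves. This allocation is $G$-EFX, and we made no queries.

The second part illustrates the main obstacle. A bundle whose value collapses when a good is removed can sit between a poor agent and a rich one. Such collapses cannot be eliminated from a hard instance, because local search must pass through exponentially many values while a bundle has at most $m$ goods. We will instead ensure that a collapse never skips the values that matter for the other bundles in the same allocation.

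### 3.2 The Construction

Fix $n$, $k$ and an ascent instance of width at most $d$. Set
$$\Delta=nk,\qquad B=n\Delta,\qquad R=(B+2)\Delta,\qquad P=(2d+4)R,\qquad h=(n+1)P+1.$$

**Patterns.** A *pattern* is one of the following subcubes of $H$: a single vertex, an edge, or $H$ itself. We call $H$ the *trivial* pattern. Every other pattern fixes at least $\ell-1$ coordinates.

For $x\in H$, let $A(x)=\{x,\sigma(x)\}$. These patterns are distinct for distinct $x$, since $\varphi$ increases along $\sigma$. The *rank* of a pattern is given by
$$\rho(H)=0,\qquad \rho(A(x))=\varphi(x),\qquad \rho(p)=1\ \text{ for all other patterns }p.$$

**Goods.** There are $B$ special goods called *badges*, numbered $1,\dots,B$. For each coordinate $c\in\{1,\dots,\ell\}$ there is an $n\times n$ *grid* of *blocks*, and each block consists of $2h-1$ goods. This accounts for
$$m_0=B+\ell n^2(2h-1)$$
goods. Any number of further goods may be added, so every $m\ge m_0$ is allowed.

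Call the rows of a grid its *$0$-lines* and the columns its *$1$-lines*. A set $S\subseteq M$ *owns* a block if it contains at least $h$ of its goods. It owns a line if it owns all $n$ blocks of that line. Coordinate $c$ is *blank* for $S$ if $S$ owns no line of grid $c$. It is *double* for $S$ if $S$ owns both a row and a column of grid $c$.

We say that $S$ *realizes* a pattern $p$ if, whenever $p$ fixes coordinate $c$ to a bit $\beta$, the set $S$ owns a $\beta$-line of grid $c$. Every set realizes the trivial pattern.

Disjoint sets cannot own the same block, and every row meets every column. This gives the following.

**Observation 3.2.** *Let $S$ and $T$ be disjoint. If $S$ owns a row of a grid, then $T$ owns no column of that grid. Consequently:*

*(a) a coordinate that is double for $S$ is blank for $T$;*

*(b) if each of several pairwise disjoint sets realizes a pattern, then no two of these patterns fix a coordinate to opposite bits, so they have a common vertex.*

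**Witnesses.** A *witness* for $S$ is a pair $(p,b)$ such that $S$ realizes $p$ and contains badge $b$.

A *frame* for this witness is a subset of $S$ formed as follows. Take $b$. For each coordinate fixed by $p$, choose one owned line of the required direction, and take exactly $h$ goods from each of its blocks. Every frame has size
$$f(p)=1+nh\cdot(\text{number of coordinates fixed by }p).$$
The *surplus* of the witness is $|S|-f(p)$. Deleting goods outside a frame preserves the witness.

**Plateaus and ladders.** For an integer $r\ge0$, let $I_r=\{rR,rR+1,\dots,(r+1)R-1\}$. The *plateau* of a witness is
$$\pi(p,b)=\rho(p)R+b\Delta\in I_{\rho(p)}.$$
For a pattern $p$, let
$$\Lambda(p)=\{\rho(p'):\ p'\text{ is a pattern},\ p'\cap p\ne\varnothing,\ \rho(p')\le\rho(p)\}.$$
This set always contains $0$ and $\rho(p)$. List the elements of $\bigcup_{r\in\Lambda(p)}I_r$ in increasing order as $L_p(0),L_p(1),\dots$, and put $L_p(e)=\infty$ once the list is exhausted. We call $L_p$ the *ladder* of $p$.

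**Definition 3.3.** Let
$$w(S)=\max_{(p,b)\text{ a witness for }S}\ \min\bigl\{\pi(p,b),\ L_p(|S|-f(p))\bigr\},$$
with $w(S)=0$ if $S$ has no badge. Call $S$ *overfull* if it has a badge, at most one blank coordinate, and at least two double coordinates. The common valuation is
$$v(S)=\begin{cases}(\Phi+1)R&\text{if }S\text{ is overfull},\\ w(S)&\text{otherwise.}\end{cases}$$

Each surplus good thus moves a witness one step up its ladder, until the witness reaches its plateau. The ladder may have long gaps, but it has none inside the range $I_r$ of any pattern that meets $p$ and has rank $r\le\rho(p)$. Overfull sets can realize very many patterns. Giving them a constant value prevents a query from revealing distant parts of the ascent instance.

**Proposition 3.4.** *The construction has the following properties.*

*(a) The valuation $v$ is monotone and integer-valued, with $v(\varnothing)=0$ and $w\le v\le(\Phi+1)R$.*

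*(b) $L_p(e)=\infty$ for every pattern $p$ and every $e\ge P$.*

*(c) The value $v(S)$ can be computed with at most $4\ell^2$ oracle calls, in time polynomial in $m$ and $\log\Phi$.*

*(d) $m_0\le(9d+19)\,\ell n^6k^2$.*

### 3.3 Acceptable Allocations Encode Sinks

**Theorem 3.5.** *Let $G$ be any connected graph on $n\ge2$ vertices, and let $X$ be $(G,k)$-acceptable for the valuation of Definition 3.3. Define $y\in H$ by $y_c=0$ if $X_1$ owns a row of grid $c$, and $y_c=1$ otherwise. Then $y$ is a sink.*

*Proof sketch.* An overfull bundle would leave its neighbors with only the trivial pattern, so no bundle is overfull. The agents' optimal witnesses then have intersecting patterns. By the choice of ladders, values near any agent's plateau change by at most $k$ along an edge, and so by less than $\Delta$ across the graph.

The same bound near zero forces every agent to hold a badge. Different badges give plateaus at least $\Delta$ apart, so at most one agent reaches her plateau. By counting, some agent $u$ does. All other agents have small surplus, so $u$ holds almost everything outside their frames.

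The other $n-1$ agents leave a free line in every grid. Hence $u$ realizes $A(y)$ for every vertex $y$ common to their patterns. For some such $y$, this puts her too far above the others, unless their common pattern is a sink. $\square$

## 4 Lower Bounds for EFX on Graphs

### 4.1 Value Queries

We first need hard ascent instances of constant width. The next lemma uses the standard idea of hiding a long random path in the cube [1, 6], with a counter to keep the path from meeting itself [17].

**Lemma 4.1.** *For every integer $s\ge2$ there is a distribution over ascent instances with $\ell=3s$, width at most $2$ and a common bound $\Phi$, with the following property. Any algorithm that finds a sink with probability at least $1/2$ makes at least $2^{s-1}-1$ oracle calls in the worst case.*

*Proof sketch.* The path writes a sequence of random $s$-bit words into two registers, alternating between them. One register always holds a complete word. A call therefore learns nothing about a distant part of the path unless it guesses such a word. $\square$

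**Theorem 4.2.** *Let $G$ be a connected graph on $n\ge2$ vertices, let $k\ge1$, and suppose*
$$s=\left\lfloor\frac{m}{111\,n^6k^2}\right\rfloor\ge2.$$
*Consider a randomized algorithm that, for every common monotone submodular valuation on $m$ goods, outputs a $(G,k)$-acceptable allocation with probability at least $1/2$. In the worst case, it makes at least*
$$\frac{2^{s-1}-1}{36s^2}$$
*value queries. This holds even if all marginal values are promised to be strictly positive.*

*Proof sketch.* Apply the construction to Lemma 4.1. A rescaling makes $v$ submodular while preserving its strict comparisons. Proposition 3.4 lets us simulate the queries, and Theorem 3.5 recovers a sink. $\square$

Querying all $2^m$ sets suffices to find a complete EFX allocation. The query complexity is therefore $2^{\Theta(m)}$ for every fixed connected $G$ with $n\ge2$ and every fixed $k$. The bound also allows growing parameters: it is superpolynomial whenever $n^3k\le m^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.

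Identical valuations satisfy the assumptions on valuations in all the existence theorems of [15] for general valuations. Thus none of those theorems has a polynomial-query algorithm, on any fixed connected graph with an edge to which it applies. Taking $G=K_n$ and $k=1$ gives the same conclusion for the theorem of [9], which guarantees EFX with fewer than $n$ unallocated goods.

### 4.2 Valuations Given by Circuits

We follow the convention of [12]. The input is a Boolean circuit computing a common valuation $v:2^M\to\mathbb N$. A pair $S\subseteq T$ with $v(S)>v(T)$ is also accepted as a solution, which makes the problem total.

**Theorem 4.3.** *For every fixed connected graph $G$ on $n\ge2$ vertices and every fixed $k\ge1$, finding a $(G,k)$-acceptable allocation for a common valuation given by a circuit is PLS-complete. It remains PLS-hard under the promise that the valuation is monotone and subadditive.*

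*Proof sketch.* The PLS-complete problem FLIP [13] gives ascent instances of width at most $\ell$, so the construction has polynomial size. Adding a constant to the value of every nonempty set makes it subadditive. Membership follows from the corresponding result for EFX [12]. $\square$

### 4.3 Chores and Approximations

For chores with a common monotone cost function, $G$-EF$k$X requires that an agent's bundle, after removing any $k$ of her own chores, costs no more than each neighbor's bundle. For goods and $\alpha\in(0,1]$, the *$\alpha$-approximate* version replaces the inequality in Section 2.1 by $v(X_i)\ge\alpha\,v(X_j\setminus K)$.

**Corollary 4.4.** *(a) Theorems 4.2 and 4.3 hold for chores, with a common cost function in place of the valuation.*

*(b) For common monotone valuations that need not be submodular, the bound of Theorem 4.2 holds for the $\alpha$-approximate version, for every $\alpha\in(0,1]$.*

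## 5 Previous Work

The closest results are those of Plaut and Roughgarden [16] and of Goldberg, Høgh and Hollender [12]. They prove, respectively, an exponential query bound and PLS-completeness for complete EFX allocations with identical submodular valuations. The idea of reducing from local search comes from [16], and both papers use Kneser graphs. For complete EFX allocations, their results are sharper than ours: the constant in the exponent is better, and PLS-hardness holds for submodular valuations. Akrami and Rathi [4] transfer both bounds to epistemic EFX, a different relaxation.

$G$-EFX was introduced in [15]. Envy on networks had been studied earlier for cake cutting, for example by Abebe, Kleinberg and Parkes [2]. Ghalme, Huang, Machino and Rathi [11] give a locally envy-free protocol for trees with $n^{O(n)}$ queries.

EF$k$X was defined by Akrami, Rezvan and Seddighin [5]. Later work gives positive results, including EF2X for four agents with cancelable valuations [7] and polynomial-time approximations for additive valuations [10]. Chaudhury, Kavitha, Mehlhorn and Sgouritsa [9] obtain EFX with fewer than $n$ unallocated goods for monotone valuations, using a pseudo-polynomial algorithm.

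Akrami et al. [3] show that EFX allocations need not exist for three agents. They also show that strict monotone preferences can be represented by submodular valuations. The rescaling in Theorem 4.2 is a simple instance of this known principle.

## 6 Discussion and Conclusion

Restricting EFX to a graph helps with existence: under monotone valuations, stars always admit a solution [15], while the triangle does not [3]. We have shown that it does not remove the exponential query cost on any fixed connected graph with an edge.

The other relaxation in [15], hidden envy, behaves differently. Suppose the valuation is common and monotone, and a vertex cover $C$ is given. Add the goods one at a time to a currently least valuable bundle, and give the $|C|$ best bundles to $C$. Hiding the last good of each of these bundles removes all envy along edges. This takes at most $m$ queries.

Several questions remain. A graph with an isolated vertex is trivial, but we do not know the complexity for disconnected graphs without one. We also do not know whether Theorem 4.3 holds for submodular valuations written in binary, or whether the query bound persists when $k$ is much larger than $\sqrt m$. Finally, our results do not address whether $G$-EFX allocations exist on all paths when valuations differ.

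## A Proofs from Section 3

### Proof of Proposition 3.4

(a) A witness for $S$ is a witness for every superset of $S$, and ladders are nondecreasing. Hence $w$ is monotone. Every plateau is at most $\Phi R+B\Delta<(\Phi+1)R$, and every superset of an overfull set is overfull. The claims follow.

(b) We have $\Lambda(H)=\{0\}$. A nontrivial pattern $p$ has at most two vertices. If $A(x)$ contains a vertex $y\in p$, then $x=y$ or $x\in\sigma^{-1}(y)\setminus\{y\}$. This allows at most $d+1$ ranks for each $y$. Including the ranks $0$ and $1$, we get $|\Lambda(p)|\le2d+4$. Each ladder therefore has at most $P$ finite entries.

(c) No calls are needed if $S$ has no badge or is overfull. None are needed if $S$ has at least two blank coordinates, since it then realizes only the trivial pattern.

Otherwise, $S$ has at most one blank and at most one double coordinate. Let $Y$ be the set of vertices $y$ such that $S$ owns a $y_c$-line of grid $c$ for every non-blank $c$. Then $|Y|\le4$, and every nontrivial pattern realized by $S$ contains a vertex of $Y$. We can enumerate these patterns directly.

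The rank of a nontrivial pattern is determined by the oracle's answers at its vertices. So $\rho(p)$ and $\Lambda(p)$ are determined by the answers within Hamming distance $1$ of $p$. It suffices to call the oracle within distance $2$ of $Y$, which takes at most
$$4\left(1+\ell+\binom{\ell}{2}\right)\le4\ell^2$$
calls. The rest is arithmetic on numbers of polynomial length.

(d) Since $n^2k\ge4$, we have $R=(n^2k+2)nk\le\frac32n^3k^2$, and so $P\le(3d+6)n^3k^2$. Also $2h-1\le3nP+1$. Therefore
$$m_0\le n^2k+\ell n^2+(9d+18)\,\ell n^6k^2\le(9d+19)\,\ell n^6k^2.\qquad\square$$

### Proof of Theorem 3.5

Fix a $(G,k)$-acceptable allocation $X$. We proceed through five lemmas.

**Lemma A.1.** *No bundle of $X$ is overfull.*

*Proof.* Suppose $X_j$ is overfull. Choosing an owned line in each non-blank coordinate gives a nontrivial pattern $p$ realized by $X_j$. Let $b$ be a badge in $X_j$, and fix a frame for $(p,b)$.

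In a double coordinate, the frame uses only one line, while $X_j$ also owns a crossing line. As $n\ge2$, that line has a block disjoint from the frame. The surplus is thus at least $h\ge P+k$. Delete a set $K$ of $k$ goods outside the frame. By Proposition 3.4(a) and (b),
$$v(X_j\setminus K)\ge\pi(p,b)>R.$$

Let $i$ be a neighbor of $j$. By Observation 3.2(a), $X_i$ has at least two blank coordinates. It is not overfull and realizes only the trivial pattern, so $v(X_i)\le B\Delta<R$. This violates $G$-EF$k$X. $\square$

Thus $v(X_i)=w(X_i)$ for every agent $i$. For each agent who holds a badge, fix a witness $(p_i,b_i)$ attaining $w(X_i)$, and let $e_i$ be its surplus. By Observation 3.2(b), the patterns $p_i$ have a common vertex.

**Lemma A.2.** *Let $r=0$, or let $r=\rho(p_u)$ for some agent $u$ who holds a badge. Suppose $\lambda$ and $\lambda+\Delta$ both lie in $I_r$. If some bundle has value at most $\lambda$, then every bundle has value less than $\lambda+\Delta$.*

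*Proof.* We first show the following for adjacent agents $i,j$:
$$\text{if }\mu,\ \mu+k+1\in I_r\ \text{ and }\ v(X_i)\le\mu,\ \text{ then }\ v(X_j)\le\mu+k.\tag{1}$$

Suppose instead that $v(X_j)\ge\mu+k+1$. Then $j$ holds a badge, and both $\pi(p_j,b_j)$ and $L_{p_j}(e_j)$ are at least $\mu+k+1$. Since $\pi(p_j,b_j)\in I_{\rho(p_j)}$, we get $\rho(p_j)\ge r$. It follows that $r\in\Lambda(p_j)$, because either $r=0$, or $r=\rho(p_u)$ and $p_u$ meets $p_j$.

The integers $\mu+1,\dots,\mu+k+1$ are therefore consecutive entries of the ladder of $p_j$. Let $e$ be the index with $L_{p_j}(e)=\mu+1$. Then $L_{p_j}(e+k)=\mu+k+1$, so $e_j\ge e+k$. Delete a set $K$ of $k$ goods of $X_j$ outside a frame for $(p_j,b_j)$. We obtain
$$v(X_j\setminus K)\ge\min\{\pi(p_j,b_j),\ L_{p_j}(e_j-k)\}\ge\mu+1>v(X_i).$$
This violates $G$-EF$k$X, which proves (1).

Now start at an agent whose bundle has value at most $\lambda$. Every other agent is reached by a path with at most $n-1$ edges. Apply (1) along this path with $\mu=\lambda+tk$ for $t=0,1,\dots$. This is allowed because $t\le n-2$ gives $\mu+k+1\le\lambda+\Delta$. Every bundle thus has value at most $\lambda+(n-1)k<\lambda+\Delta$. $\square$

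**Lemma A.3.** *Every agent holds a badge.*

*Proof.* Otherwise some bundle has value $0$. By Lemma A.2 with $r=\lambda=0$, all bundles have value less than $\Delta$.

If $X_j$ contains a badge $b$, the witness $(H,b)$ gives $v(X_j)\ge\min\{\Delta,|X_j|-1\}$. Hence $|X_j|\le\Delta$. So at most $(n-1)\Delta$ badges are allocated, and fewer than $\Delta$ are unallocated. This contradicts $B=n\Delta$. $\square$

Call agent $i$ *capped* if $v(X_i)=\pi(p_i,b_i)$. If $i$ is not capped, then $L_{p_i}(e_i)$ is finite, so $e_i<P$ by Proposition 3.4(b).

**Lemma A.4.** *Exactly one agent $u$ is capped, and $\rho(p_j)\ge\rho(p_u)$ for all $j$.*

*Proof.* An agent who is not capped holds at most $\ell nh+P$ goods. Fewer than $\Delta\le P$ goods are unallocated. If nobody were capped, we would have
$$m\le\ell n^2h+(n+1)P=\ell n^2h+(h-1)<\ell n^2(2h-1),$$
which is impossible.

Let $u$ be capped, and write $r=\rho(p_u)$ and $\pi_u=\pi(p_u,b_u)$. Since $1\le b_u\le B$, the numbers $\pi_u-\Delta$, $\pi_u$ and $\pi_u+\Delta$ all lie in $I_r$.

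Lemma A.2 with $\lambda=\pi_u$ shows that all values are below $\pi_u+\Delta$. If some value were at most $\pi_u-\Delta$, the same lemma with $\lambda=\pi_u-\Delta$ would give $v(X_u)<\pi_u$. Hence
$$\pi_u-\Delta<v(X_j)<\pi_u+\Delta\qquad\text{for all }j.\tag{2}$$

All plateaus are multiples of $\Delta$, and a plateau determines its badge through its residue modulo $R$. For $j\ne u$ we have $b_j\ne b_u$, so $|\pi(p_j,b_j)-\pi_u|\ge\Delta$. By (2), $j$ is not capped.

Finally, $\pi(p_j,b_j)\ge v(X_j)>\pi_u-\Delta\ge rR$, which gives $\rho(p_j)\ge r$. $\square$

Let $Z=\bigcap_{j\ne u}p_j$. This set is nonempty, since all the $p_i$ have a common vertex.

**Lemma A.5.** *For every $y\in Z$, the bundle $X_u$ realizes $\{y\}$, and $\varphi(y)\le\rho(p_u)$.*

*Proof.* For each $j\ne u$, fix a frame $F_j\subseteq X_j$ for $(p_j,b_j)$. A good outside $X_u$ and outside all these frames is either unallocated or part of the surplus of some $j\ne u$. There are at most $(n-1)P+\Delta\le nP$ such goods.

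Consider grid $c$. Since $y\in p_j$, the frame $F_j$ either avoids this grid or meets it within a single $y_c$-line. There are $n$ disjoint $y_c$-lines and only $n-1$ frames, so some $y_c$-line avoids all of them. From each block of that line, $X_u$ contains at least
$$2h-1-nP=h+P$$
goods.

Thus $X_u$ realizes $\{y\}$, and hence also $A(y)$. A frame for $(A(y),b_u)$ takes at most $h$ goods from any block, so this witness has surplus at least $P$. By Proposition 3.4(b),
$$\rho(p_u)R+b_u\Delta=v(X_u)\ge\pi(A(y),b_u)=\varphi(y)R+b_u\Delta.\qquad\square$$

We now finish the proof of Theorem 3.5. Take any $y\in Z$ and any $j\ne u$. By Lemmas A.4 and A.5,
$$\rho(p_j)\ge\rho(p_u)\ge\varphi(y)\ge2.$$
So $p_j=A(x)$ for some $x$ with $\varphi(x)\ge\varphi(y)$. We have $y\in\{x,\sigma(x)\}$, and $y\ne x$ would imply $\varphi(y)>\varphi(x)$. Hence $x=y$.

This shows that $p_j=A(y)$ for all $j\ne u$. In particular, $\sigma(y)\in Z$. Applying Lemma A.5 to $\sigma(y)$ gives
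$$\varphi(\sigma(y))\le\rho(p_u)\le\rho(p_j)=\varphi(y),$$
so $y$ is a sink.

It remains to check that $y$ is the vertex in the statement. Since $A(y)=\{y\}$, every bundle realizes $\{y\}$. If $y_c=0$, then $X_1$ owns a row of grid $c$. If $y_c=1$, then $X_2$ owns a column of grid $c$, so $X_1$ owns no row by Observation 3.2. $\square$

## B Proofs from Section 4

### Proof of Lemma 4.1

**The instance.** Let $T=2^s$. Let $\gamma_1,\dots,\gamma_T$ be a Gray code with $\gamma_1=0^s$, that is, an ordering of $\{0,1\}^s$ in which consecutive words differ in one bit. Put $z_0=z_1=0^s$, and draw $z_2,\dots,z_T$ independently and uniformly from $\{0,1\}^s$.

View a vertex of $\{0,1\}^{3s}$ as a counter followed by two registers, numbered $0$ and $1$. We define a path in $T$ phases, starting at $0^{3s}$. Throughout phase $j$, the counter holds $\gamma_j$ and register $j\bmod2$ holds $z_j$. At the start of the phase, the other register holds $z_{j-1}$.

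If $j<T$, the path changes the other register to $z_{j+1}$ by flipping the differing bits from left to right. It then flips one counter bit to enter phase $j+1$. Phase $T$ consists of one vertex. The path repeats no vertex, and each phase has at most $s+1$ vertices.

Number the vertices of each phase from $t=0$. Give vertex $t$ of phase $j$ the potential $\ell+2+j(s+1)+t$. Its successor is the next vertex on the path, and the final vertex is a sink.

A vertex $x$ off the path receives the *default answer*. Its potential is $\ell+2-|x|$, where $|x|$ is the number of ones, and its successor is obtained by clearing its leftmost one.

This is an ascent instance with a unique sink, and we may take $\Phi=\ell+2+(T+1)(s+1)$. Every vertex $y$ has at most one predecessor on the path other than itself. Its predecessors off the path all have $|y|+1$ ones, so they share a potential. The width is therefore at most $2$.

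**The lower bound.** Say that a call *targets* phase $j$ if its counter is $\gamma_j$. Say that it is *correct* if, in addition, its register $j\bmod2$ holds $z_j$. An incorrect call is off the path and receives the default answer. The answer to any call targeting phase $j$ depends only on the words with index at most $j+1$.

By averaging over random bits, it suffices to consider a deterministic algorithm. Suppose it makes at most $q$ calls, where $q+1<2^{s-1}$. Treat its output as one more call.

Run the algorithm against a modified oracle. This oracle answers the $a$-th call truthfully if it targets a phase $j\le a$, and gives the default answer otherwise. In this run, the $a$-th call is determined by $z_0,\dots,z_a$. If it targets a phase $j>a$, it is therefore correct with probability $2^{-s}$.

By a union bound, with probability at least $1-(q+1)2^{-s}>1/2$, no call with $j>a$ is correct. In that event, the modified run coincides with the true run. The sink is a correct call targeting phase $T>q+1$, so the output is not the sink. The algorithm thus succeeds with probability less than $1/2$. $\square$

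### Proof of Theorem 4.2

Draw an ascent instance from Lemma 4.1, so that $\ell=3s$ and $d=2$. Proposition 3.4(d) gives $m_0\le111\,sn^6k^2\le m$. Construct $v$ on $m$ goods, and set
$$t(S)=(m+1)v(S)+|S|,\qquad \hat v(S)=1-2^{-t(S)}.$$

The function $t$ is integer-valued and strictly increasing under inclusion, with $t(\varnothing)=0$. Hence $\hat v(\varnothing)=0$, and all marginal values of $\hat v$ are positive. For $S\subsetneq S'$ and $g\notin S'$,
$$\hat v(S+g)-\hat v(S)\ge2^{-t(S)-1}\ge2^{-t(S')}>\hat v(S'+g)-\hat v(S').$$
So $\hat v$ is submodular.

For any two sets, $v(S)>v(S')$ implies $\hat v(S)>\hat v(S')$. An allocation that is $(G,k)$-acceptable for $\hat v$ is therefore also acceptable for $v$.

Suppose the algorithm makes at most $q$ value queries, and run it on $\hat v$. By Proposition 3.4(c), we can answer each query with at most $4\ell^2=36s^2$ oracle calls. Whenever the algorithm succeeds, Theorem 3.5 gives a sink without further calls. Lemma 4.1 now yields $36s^2q\ge2^{s-1}-1$. $\square$

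### Proof of Theorem 4.3

**Hardness.** In FLIP, we are given a Boolean circuit computing $C:\{0,1\}^\ell\to\{0,\dots,2^a-1\}$. We must find an input whose value cannot be increased by flipping one bit. This problem is PLS-complete [13]. We may assume $\ell\ge2$.

Set $\varphi=C+2$ and $\Phi=2^a+1$. Let $\sigma(x)$ be the first neighbor of $x$ with a larger value, or $x$ itself if there is none. This ascent instance has width at most $\ell$, and its sinks are exactly the solutions of FLIP.

Apply the construction with $d=\ell$ and $m=m_0=O(\ell^2n^6k^2)$. By Proposition 3.4(c), a circuit for $v$ can be built in polynomial time.

Put $V=(\Phi+1)R$. Let $v'(\varnothing)=0$, and let $v'(S)=V+v(S)$ for nonempty $S$. This valuation is monotone. It is subadditive because every nonempty set has value in $[V,2V]$. It preserves every strict comparison of $v$, so any allocation acceptable for $v'$ is acceptable for $v$. Theorem 3.5 then gives a solution of FLIP.

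**Membership.** By [12, Theorem 4.1], the following problem lies in PLS: given a circuit for a common valuation and any number of agents, find a complete EFX allocation or a violation of monotonicity.

Given a complete EFX allocation, we can test whether it is $G$-EF$k$X in polynomial time, since $k$ is fixed. If it is not, then for some $i,j,K$ and any $g\in K$,
$$v(X_j\setminus K)>v(X_i)\ge v(X_j\setminus\{g\}).$$
This exhibits a violation of monotonicity. Our problem therefore reduces to a problem in PLS. $\square$

### Proof of Corollary 4.4

(a) Use the valuation $v$ as the cost function. The condition for chores reads $v(X_i\setminus K)\le v(X_j)$ for every ordered pair of adjacent agents and every $K\subseteq X_i$ of size $k$. Since $G$ is undirected, exchanging $i$ and $j$ gives exactly the condition for goods.

(b) In the proof of Theorem 4.2, replace $\hat v$ by the monotone valuation $v_\alpha(S)=(2/\alpha)^{v(S)}-1$. If $v(S)>v(S')$, integrality of $v$ gives
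$$\alpha\,v_\alpha(S)\ge2\bigl(v_\alpha(S')+1\bigr)-\alpha>v_\alpha(S').$$
Hence every $\alpha$-approximately acceptable allocation for $v_\alpha$ is $(G,k)$-acceptable for $v$. The simulation of queries is unchanged. $\square$
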